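# Collision-free coordinated tracking of multiple VTOL UAVs without proximity sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed spanning tree is known to suffice for a team of vertical take-off and landing (VTOL) unmanned aerial vehicles (UAVs) to track a leader in formation. This paper asks whether it still suffices when the vehicles must not collide and cannot sense one another, and at what cost in time. We consider $n\le D^3$ followers that start from hover in a known cube of side $2D$, must keep unit distance, communicate over ideal directed links, and move at speed at most $V$ relative to the leader. Let $w$ be the largest number of followers no two of which are joined by a directed path.

Every deterministic protocol needs formation time $\Omega((D+w^{1/4}D^{3/4})/V)$. Conversely, suppose that $V$ is below a constant and that the leader starts from rest, accelerates at less than $g$, and has bounded third and fourth derivatives. Then a protocol with bounded thrust and torque reaches the formation exactly, without collisions, within a factor $O((1+\log w)^{1/3})$ of this bound. The factor is constant if $w$ is bounded, $w=n$, $w\ge D^{1+\epsilon}$, or $n\le D^{3-\epsilon}$. It cannot be removed in general: for dense teams split into $w\ge D\log D$ equal strongly connected groups, the protocol is order-optimal including its logarithmic correction.

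## 1. Introduction

Formation flight lets a team of small VTOL UAVs do the work of one large aircraft. Each vehicle has a single thrust direction and hears from only a few others, so a formation controller must handle under-actuation and limited information together. It must also keep the vehicles apart while they assemble.

Existing designs are either leaderless, as in [2], or organized around a leader. For the second class, Zou and Meng [1] obtained asymptotic tracking on every directed graph with a spanning tree rooted at the leader. Earlier designs, including the collision-free one in [3], needed undirected links among the followers. The key step in [1] is a decoupling: each follower estimates the leader's motion and then tracks its own estimate, without using the position of any other follower. Separation is not part of the objective there. It is therefore natural to ask whether the graph condition and the decoupled architecture survive once separation is required.

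The usual methods do not answer this question. Barrier functions [4] need measurements of nearby vehicles. Centralized planners achieve order-optimal completion times on grids [5,6], but they read all initial positions. Prioritized planners [7] pass information in one direction, but assume that each robot hears from all robots of higher priority.

The closest lower bounds concern oblivious packet routing, where a path depends only on its endpoints [8,9]. There the network is fixed and queues resolve conflicts, so the timing of a packet can react to other packets. Randomization then avoids the lower bound [10]. In the present problem the airspace is unbounded, and the timing cannot react either.

This paper relates the formation time to the *width* $w$ of the graph, the largest number of followers none of which can reach another. The followers start from hover in a known cube, have no proximity sensors, and obey a relative speed limit $V$. There are three contributions.

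1. Every deterministic protocol needs time $\Omega((D+w^{1/4}D^{3/4})/V)$. A randomized protocol that succeeds with probability above $5/6$ needs time $\Omega((D+\sqrt w)/V)$.
2. For the leaders of Assumption 2.1 and $V$ below a constant, collision-free finite-time formation is possible on every graph allowed in [1], with bounded thrust and torque. The time matches the first bound up to an explicit logarithmic factor. For the decoupled architecture, the optimal order is exactly $(D+n^{1/4}D^{3/4})/V$. For $w=1$, one-way communication already achieves the centralized order $D/V$.
3. A logarithmic correction is necessary. For dense teams split into $w\ge D\log D$ equal strongly connected groups, we prove a lower bound that matches the construction up to a constant.

Section 2 formulates the problem and collects the tools. Section 3 proves the bounds, Section 4 applies them to several graphs, and Section 5 concludes.

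**Notations.** The norm $\|\cdot\|$ is Euclidean, $\hat e_3=[0,0,1]^T$, and $x^\times y=x\times y$. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2. Background

### 2.1 Problem statement

The followers $i\in[n]$ obey the model of [1], written with rotation matrices:
$$
\dot p_i=v_i,\qquad \dot v_i=-g\hat e_3+\frac{T_i}{m_i}R_i\hat e_3,\qquad \dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i. \tag{1}
$$
The inputs are the thrust $T_i$ and the torque $\tau_i$. The leader has position $p_r$, and follower $i$ should reach $p_r+\delta_i$. The unit of length is the safety distance.

**Assumption 2.1.** The trajectory $p_r$ is $C^4$, with $p_r^{(k)}(0)=0$ for $0\le k\le3$. Moreover, $\|\ddot p_r\|\le a_r<g$ and $\|p_r^{(3)}\|,\|p_r^{(4)}\|\le b_r$.

**Assumption 2.2.** $D$ is an integer and $2\le n\le D^3$. The followers start with $v_i=0$, $R_i=I_3$ and $\omega_i=0$. Their initial positions lie in $[-D,D]^3$ and are pairwise at least 1 apart. The same holds for the offsets $\delta_i$.

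Write $j\preceq i$ if $j=i$ or the communication graph has a directed path from $j$ to $i$.

**Definition 2.1.** A *protocol* determines the inputs of follower $i$ at time $t$ from $t$, the leader's motion up to $t$, and the initial positions of the followers $j\preceq i$. The graph, $D$, $V$ and the offsets are design data known to all. A protocol is *decoupled* if each follower uses no initial position but its own.

Every well-posed deterministic controller that uses its own state and its neighbours' messages defines a protocol, whatever its memory or regularity. The controller of [1], with fixed initial values for its internal states, is decoupled. Conversely, every protocol can be implemented by forwarding data along ideal, delay-free links.

**Definition 2.2.** A protocol is *$(V,t_f)$-safe* if the following hold for all leaders and initial positions allowed above:

- (i) $\|p_i-p_j\|\ge1$ on $[0,t_f]$ for $i\ne j$;
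- (ii) $\|v_i-\dot p_r\|\le V$ on $[0,t_f]$;
- (iii) $\|p_i(t_f)-p_r(t_f)-\delta_i\|\le1/4$.

The *formation time* $t^*$ is the infimum of the values $t_f$ for which such a protocol exists.

### 2.2 Graph theory

**Assumption 2.3.** The graph contains a directed spanning tree rooted at the leader, and the leader has no incoming edges.

An *antichain* is a set of followers no two of which are related by $\preceq$. The *width* $w$ is the largest size of an antichain. A *chain* is a sequence $i_1\preceq i_2\preceq\cdots$ of distinct followers.

**Lemma 2.1** (Dilworth [11]). *The followers can be partitioned into $w$ chains.*

Dilworth's theorem applies because ordering mutually reachable followers by label turns $\preceq$ into a partial order with the same antichains. Our bounds involve the quantities
$$
L_0=D+(wD^3)^{1/4},\qquad \Lambda=1+\frac{\log w}{\log(2L_0^3/n)}. \tag{2}
$$
Since $L_0^3\ge n$, we have $1\le\Lambda\le1+\log w$.

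### 2.3 Increasing families and random subsets

This subsection is needed only for Theorem 3.3. Let $X$ be a finite set with $|X|\ge2$, and let $U_p$ contain each point of $X$ independently with probability $p$. A family $\mathcal F$ of subsets of $X$ is *increasing* if it is closed under taking supersets. The following is a form of the Park–Pham theorem.

**Lemma 2.2** ([12]). *There is an absolute constant $c_0\in(0,1/4]$ with the following property. Put $\theta=c_0/\log|X|$. If $\mathcal F$ is increasing and $\Pr(U_{1/2}\in\mathcal F)\le1/2$, then there is a family $\mathcal H$ such that every member of $\mathcal F$ contains a member of $\mathcal H$, and $\sum_{H\in\mathcal H}\theta^{|H|}\le1/2$.*

Call $x\in X$ an *owner* of $\mathcal F$ if $\Pr(U_{1/4}\cup\{x\}\in\mathcal F)\ge3/4$. The next lemma is in the spirit of the approximation of intersecting families by few coordinates in [13].

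**Lemma 2.3.** *A family $\mathcal F$ as in Lemma 2.2 has at most two owners. If $A\subseteq X$ contains no owner and $0<p\le\theta$, then $\Pr(U_p\cap A\in\mathcal F)\le7(p/\theta)^2$.*

*Proof.* The set $U_{1/2}$ is distributed as the union of independent copies of $U_{1/4}$ and $U_{1/3}$. Three owners would give
$$\Pr(U_{1/2}\in\mathcal F)\ge\tfrac34\bigl(1-(\tfrac23)^3\bigr)>\tfrac12,$$
which is excluded.

Suppose $x$ is not an owner, and put $\pi=\Pr(U_p\cup\{x\}\in\mathcal F)$. We can couple $U_{1/4}$ to contain $\lfloor1/(4p)\rfloor\ge1/(8p)$ independent copies of $U_p$. Hence $(1-\pi)^{1/(8p)}>1/4$, so $\pi\le12p$.

The family $\mathcal H$ does not contain the empty set and has at most $1/(2\theta)$ singletons. Each singleton in $A$ contributes at most $12p^2$ to the probability in question. The larger members contribute at most $\frac12(p/\theta)^2$ in total. ∎

## 3. Main results

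We first prove the lower bound by counting points of space-time. We then reduce the design of a protocol to a sequence of renamings, construct the renamings, and obtain the thrust and torque that realize them. Finally, we examine the remaining logarithmic factor. Assumptions 2.1–2.3 are in force throughout.

### 3.1 Lower bound on the formation time

The lower bounds use only the leader that hovers at the origin. Put $L=Vt_f$ and $X=[D]^3$. Some corner of the initial cube is at distance at least $\sqrt3D$ from $\delta_1$, so (ii) and (iii) force $L\ge D$.

Fix an antichain $\mathcal W$ of size $w$. Place the other followers at fixed distinct points of $-X$, and the members of $\mathcal W$ at distinct points of $X$. The path of $i\in\mathcal W$ then depends only on its own starting point $x$. Denote this path by $\gamma_{i,x}$.

Regard the pairs $(i,x)$ as the *entries* of a table with rows $\mathcal W$ and columns $X$. Two entries are *compatible* if they differ in both row and column. Any two compatible entries occur together in some flight.

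**Lemma 3.1.** *Let $L\ge D$, and let $E$ be a set of entries that meets no row in exactly one entry. Suppose that its paths satisfy (ii) and (iii), and that compatible paths in $E$ stay at least 1 apart on $[0,t_f]$. Then $|E|\le(19L)^4$.*

*Proof.* For $e=(i,x)\in E$, let $\rho_e(t)$ be the distance at time $t$ from $\gamma_e$ to the nearest other path of $E$ in row $i$. This function is continuous, with $\rho_e(0)\ge1$ and $\rho_e(t_f)\le1/2$. Choose $t_e$ with $\rho_e(t_e)=1/2$, and let $(i,x')$ attain this distance.

At time $t_e$, *every* other path of $E$ is at least $1/2$ from $\gamma_e$. For paths in the same row this holds by the choice of $t_e$, and for compatible paths it holds by hypothesis. The remaining entries have the form $(j,x)$ with $j\ne i$. Such an entry is compatible with $(i,x')$, so its distance from $\gamma_e$ is at least $1-1/2$.

Divide $[0,t_f]$ into $\lceil4L\rceil$ equal intervals. If $t_e$ and $t_{e'}$ lie in the same interval and $e\neq e'$, then (ii) gives
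$$\|\gamma_e(t_e)-\gamma_{e'}(t_{e'})\|\ge\tfrac12-\tfrac14=\tfrac14 .$$
All paths stay in $[-2L,2L]^3$, which is covered by $\lceil28L\rceil^3$ cubes of side $1/7$. Each such cube has diameter less than $1/4$. Therefore $|E|\le\lceil4L\rceil\lceil28L\rceil^3\le(19L)^4$. ∎

**Theorem 3.1.** *(a) Every $(V,t_f)$-safe protocol satisfies*
$$
Vt_f\ \ge\ \max\{D,\ (wD^3)^{1/4}/19\}\ \ge\ L_0/20 .
$$
*(b) Suppose that a protocol is drawn at random, with randomness shared by all followers. If (i)–(iii) hold with probability greater than $5/6$ for each allowed leader and initial configuration, then $Vt_f\ge(D+\sqrt w)/28$.*

*Proof.* For (a), apply Lemma 3.1 to the whole table.

For (b), we again have $L\ge D$, so it suffices to prove $L\ge\sqrt w/27$. Otherwise $w\ge8$ and $(19L)^4\le w^2/4$. Keep only $w$ columns, and assign them to $\mathcal W$ by a uniformly random bijection. By averaging, some deterministic protocol fails with probability less than $1/6$ on this input.

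Call a compatible pair *failing* if its paths come closer than 1, or if one of them violates (ii) or (iii). Take a maximal collection of disjoint failing pairs. If an uncovered entry violates (ii) or (iii), all uncovered entries lie in its row or its column, so there are at most $2w$ of them. Otherwise, Lemma 3.1 bounds their number by $w+(19L)^4$. In both cases at most $w^2/2$ entries are uncovered, so the collection has at least $w^2/4$ pairs.

Let $Y$ count the pairs of the collection that occur in the flight. Each occurs with probability $1/(w(w-1))$, so $\lambda=\mathbb EY\ge1/4$. Two distinct pairs occur together with probability at most $1/(w(w-1)(w-2)(w-3))$. Since $w\ge8$, this gives $\mathbb E[Y(Y-1)]\le2\lambda^2$. By the Cauchy–Schwarz inequality,
$$\Pr(Y>0)\ge\frac{\lambda^2}{\lambda+2\lambda^2}\ge\frac16,$$
a contradiction. ∎

**Remark 3.1.** A decoupled protocol is also a protocol for the star graph, in which every follower hears only the leader. Theorem 3.1 therefore applies to it with $w=n$, whatever the actual graph.

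**Remark 3.2.** Suppose that the speed limit is replaced by a thrust limit $|T_i|\le m_i\bar a$. For the hovering leader, (ii) holds with $V=(g+\bar a)t_f$, so $t_f^2\ge L_0/(20(g+\bar a))$. We do not claim that this version is sharp.

### 3.2 Problem transformation

We now work in coordinates relative to the leader. In a *step*, every follower traverses a segment of length at most 1, and all use the same parameter $s\in[0,1]$. A step is *safe* if all distances are at least 1 for every $s$. Points of $3\mathbb Z^3$ are called *ports*.

**Lemma 3.2.** *In $14D$ safe steps, the followers can move from their initial positions to distinct ports in $3\{-3D,\dots,3D\}^3$. Each follower uses only its own position.*

*Proof.* Dilate the configuration by the factor 7, which takes $11D$ steps. Then move each follower to a nearest port in three steps. Each moves by at most $3\sqrt3/2$ in this second phase, so distances stay above $7-3\sqrt3>1$. ∎

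Apply Lemma 3.2 to the offsets and reverse time. This gives each follower a *target port*, from which the formation is reached in $14D$ safe steps.

Let $N=2^\ell\ge8D$ and $\mathcal P=3\{-N/2,\dots,N/2-1\}^3$. This box contains all initial and target ports.

**Lemma 3.3.** *Suppose that the followers occupy distinct ports of $\mathcal P$.*

*(a) Fix a coordinate axis. Let each follower choose a destination in $\mathcal P$ on its own line parallel to that axis, with all destinations distinct. They can be reached in $4N$ safe steps, each follower using only its own port and destination.*

*(b) Any permutation of $\mathcal P$ fixed in advance can be carried out in $20N$ safe steps, each follower using only its own port.*

*Proof.* (a) Let $e$ be the direction of travel and $e'$ another coordinate unit vector. In the first step, followers that must go forward shift by $e'$, and those that must go backward shift by $-e'$. Then repeat the following round $N-1$ times. All shifted followers advance three unit steps in their own direction, and those now level with their destination shift back into it.

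During an advance, two followers on different lines parallel to $e$ are at least 1 apart. Two on the same line have the same velocity.

During a shift, each follower lies on a segment $[P-e',P+e']$ centred at a port $P$. Different segments are at least 1 apart. In the first step each segment holds at most one follower. Later, a follower moves to $P$ only if $P$ is its destination. Any other follower on that segment then waits at the opposite end.

(b) We use the standard factorization for product networks [14]. Given a permutation of $A\times B$, form a bipartite multigraph on two copies of $B$. It has one edge for each element, joining its old and new $B$-coordinates. The multigraph is $|A|$-regular, so by König's theorem it has a proper edge colouring with colour set $A$.

Change the $A$-coordinate of each element to its colour, then correct its $B$-coordinate, and then correct its $A$-coordinate. Each of these maps is a permutation. Apply this once to the box and once to its planes. The result is five moves of type (a). ∎

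Identify $\mathcal P$ with the binary words of length $3\ell$, using $\ell$ bits per coordinate. Shorter words are padded with zeros. The word of a follower's port is its *name*. Two operations are available, provided that the new names are distinct and have at most $3\ell$ bits.

- **(O1)** Apply an injective map fixed in advance. This takes $20N$ steps.
- **(O2)** In a position fixed in advance, replace a field of at most $\ell$ bits by a field of at most $\ell$ bits that each follower chooses. Either field may be empty. This takes $44N$ steps.

To perform (O2), pad the two fields to a common length and move them into the last coordinate by (O1). Then apply Lemma 3.3(a), and restore the layout by (O1).

### 3.3 Route development

At first, names are distinct because they record different starting points. At the end, they are distinct because they record different labels. Storing both records in one name would make the box too large. We avoid this by exchanging up to $\ell$ bits of the first record for bits of the second in a single use of (O2). This is the source of the exponent $1/4$.

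Members of one chain must also coordinate, each knowing only its predecessors. For this we use the online matching argument of Feldman, Friedman and Pippenger [15], whose proof is included for completeness.

**Lemma 3.4.** *Let $K,d,q,Z,M$ be positive integers with $Kd=qZ$, $d\ge4$ and $q\ge4M$. Suppose that*
$$
(q/4M)^{d-3}\ge81K/q. \tag{3}
$$
*Then there are a bijection $\Pi:[K]\times[d]\to[q]\times[Z]$ and a rule with the following property. When at most $M$ distinct elements $x\in[K]$ arrive in sequence, the rule assigns each an index $a\in[d]$ on arrival, so that the first components of the values $\Pi(x,a)$ are distinct.*

*Proof.* Call the first component a *bin*, and let $\Gamma(S)$ be the set of bins of $\Pi(S\times[d])$. Choose $\Pi$ uniformly at random. The probability that $|\Gamma(S)|<2|S|$ for some $S$ with $|S|\le2M$ is at most
$$
\sum_{s=1}^{2M}\binom Ks\binom q{2s}\Bigl(\frac{2s}q\Bigr)^{ds}
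\le\sum_{s=1}^{2M}\Bigl[\frac{2\mathrm e^3K}{q}\Bigl(\frac{2s}q\Bigr)^{d-3}\Bigr]^s
\le\sum_{s=1}^{2M}2^{-s}<1 .
$$
Fix a bijection for which this does not happen.

Let $Y$ be the set of bins used so far, with $|Y|<M$. For a set $S$ of elements that have not arrived, put $f(S)=|\Gamma(S)\setminus Y|-|S|$. We maintain $f(S)\ge0$ for all such $S$ with $|S|\le2M$. This holds initially.

Call such a set *tight* if $f(S)=0$. Since $f(S)\ge|S|-|Y|$, tight sets have fewer than $M$ elements. As $f$ is submodular, a union of two tight sets is therefore tight.

When $x$ arrives, let $S^*$ be the union of all tight sets not containing $x$. The inequality $f(S^*\cup\{x\})\ge0$ supplies a bin in $\Gamma(\{x\})\setminus(Y\cup\Gamma(S^*))$. Assign it to $x$. This lowers $f$ by at most one, and leaves it unchanged on tight sets not containing $x$. The invariant is preserved. ∎

**Proposition 3.1.** *The followers can reach their offsets in at most*
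$$C\bigl(D\Lambda^{1/3}+(wD^3\Lambda)^{1/4}\bigr)$$
*safe steps. The route of follower $i$ depends only on the initial positions of the followers $j\preceq i$.*

*Proof.* Let $M$, $W$, $d$ and $N$ be the least powers of two such that
$$
M\ge n/w,\qquad W\ge2w,\qquad d\ge8\Lambda,\qquad N\ge16\bigl(d^{1/3}D+(dwD^3)^{1/4}\bigr).
$$
Put
$$
q=\frac{N^3}{4W},\qquad Z=\min\{W,N\},\qquad K=\frac{qZ}{d}=\frac{\min\{N^3,N^4/W\}}{4d}.
$$
Since $W<4w$, we have $K\ge1024D^3$. Since $WM<8n$ and $N\ge16L_0$, we have $q/(4M)\ge32L_0^3/n$. By (2),
$$
(q/4M)^{d-3}\ge32^2(2L_0^3/n)^{d-5}\ge1024\,w\ge81K/q,
$$
where the last step uses $K/q\le W/d<w/2$. Thus Lemma 3.4 applies. All the parameters are powers of two, so we treat the elements of $[K]$, $[q]$ and the other index sets as binary words.

Cut the chains of Lemma 2.1 into at most $2w$ chains of length at most $M$. Label each follower by $(h,k)$, where $h\in[W]$ is its chain and $k\in[M]$ is its rank in that chain. Split $h=(h',h'')$, where $h''$ has $\log Z$ bits. A follower knows the initial positions of the earlier members of its chain, so it can reproduce all their choices.

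*Stage 1: from starting points to chains.* Apply Lemma 3.2. There are $(6D+1)^3\le K$ possible initial ports, so (O1) gives the followers distinct names $x\in[K]$. Each chain runs the rule of Lemma 3.4 on its own members, giving each of them an index $a$. With $(y,z)=\Pi(x,a)$, perform
$$
x\ \to\ (h',x,a)\ \to\ (h',y,z)\ \to\ (h',y,h'').
$$
Each of the last three names has $\log(Wq)=3\ell-2$ bits.

The first arrow takes at most three uses of (O2). Names stay distinct because they contain $x$. The second arrow is (O1). The third is one use of (O2), since $Z\le N$. The final names are distinct because followers in different chains differ in $h$, and followers in the same chain differ in $y$.

*Stage 2: from bins to ranks.* This is Clos's nonblocking construction [16], applied twice. Pad $k$ to the length of $y$. Split both words into three fields of lengths $b_1,b_2\le\ell-1$ and $b_3\le\ell$. Leaving $h$ unchanged, use (O2) five times:
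$$
(y_1,y_2,y_3)\to(u_1,y_2,y_3)\to(u_1,u_2,y_3)\to(u_1,u_2,k_3)\to(u_1,k_2,k_3)\to(k_1,k_2,k_3).
$$
Here $u_j$ has $b_j+1$ bits, so no name exceeds $3\ell$ bits.

Each follower chooses $u_1$ to differ from the choices of all earlier chain members with the same $(y_2,y_3)$ or the same $(k_2,k_3)$. At most $2(2^{b_1}-1)$ values are excluded, so a choice exists. This makes the names after the first and fourth arrows distinct.

Consequently, at most $2^{b_2}-1$ earlier members share its $(u_1,y_3)$, and at most $2^{b_2}-1$ share its $(u_1,k_3)$. It chooses $u_2$ to differ from all their choices. This makes the names after the second and third arrows distinct.

*Stage 3: arrival.* Each name now determines the follower's label. One use of (O1) sends it to its target port, and the reverse of Lemma 3.2 completes the route.

The total is at most $3\cdot20N+9\cdot44N+28D\le460N$ steps. Since $d<16\Lambda$, the stated bound follows. ∎

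### 3.4 Applied thrust and torque development

Fix a smooth nondecreasing function $\phi:[0,1]\to[0,1]$ that equals 0 near 0, equals 1 near 1, and satisfies $\phi'\le2$. Put
$$V_0=\sqrt{2(g-a_r)/\max|\phi''|}.$$

**Theorem 3.2.** *For $0<V\le V_0$ there is a $(V,t_f)$-safe protocol with*
$$
Vt_f\le C\bigl(D\Lambda^{1/3}+(wD^3\Lambda)^{1/4}\bigr). \tag{4}
$$
*It gives $p_i=p_r+\delta_i$ for all $t\ge t_f$, and $0<T_i\le2m_ig$ for all $t$. The torques and angular velocities are bounded independently of $n$, $D$ and the graph.*

*Proof.* Execute each step of Proposition 3.1 in time $2/V$, using the common parameter $s=\phi(Vt/2)$, with $t$ measured from the start of the step. Let $\zeta_i(t)$ be the resulting smooth relative position, held at $\delta_i$ after the last step. Then
$$\|\dot\zeta_i\|\le V,\qquad \|\ddot\zeta_i\|\le(g-a_r)/2,$$
and the third and fourth derivatives are bounded in terms of $\phi$ and $V_0$.

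The command force per unit mass is $F_i=g\hat e_3+\ddot p_r+\ddot\zeta_i$. It satisfies $\hat e_3^TF_i\ge(g-a_r)/2$ and $\|F_i\|\le2g$. Put $\beta_i=F_i/\|F_i\|$ and $\nu_i=\hat e_3\times\beta_i$, and take the minimal rotation
$$
R_i=I_3+\nu_i^\times+\frac{(\nu_i^\times)^2}{1+\hat e_3^T\beta_i},
$$
which maps $\hat e_3$ to $\beta_i$. Define
$$
T_i=m_i\|F_i\|,\qquad \omega_i^\times=R_i^T\dot R_i,\qquad \tau_i=J_i\dot\omega_i+\omega_i^\times J_i\omega_i .
$$
With these inputs, $p_i=p_r+\zeta_i$ solves (1). Since $F_i(0)=g\hat e_3$ and $\dot F_i(0)=0$, the solution starts from hover.

The rotation is a smooth function of $F_i$ on a fixed compact set, and $\dot F_i$ and $\ddot F_i$ are uniformly bounded. This bounds $\omega_i$ and $\tau_i$. The inputs use only the follower's route and the leader's current derivatives, which are forwarded along the spanning tree. ∎

**Remark 3.3.** The inputs above are feedforward inputs for the nominal model. If the initial positions and the offsets are $1+2\eta$ apart, the routes can be scaled by that factor. Any inner feedback loop that keeps each vehicle within $\eta$ of its route then preserves separation.

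### 3.5 Optimality analysis

**Corollary 3.1.** *Let $V\le V_0$ and fix $\epsilon>0$. Then $t^*=\Theta(L_0/V)$ if $w$ is bounded, if $w=n$, if $w\ge D^{1+\epsilon}$, or if $n\le D^{3-\epsilon}$. The constants depend only on $\epsilon$ or on the bound on $w$. Among decoupled protocols, the optimal time on every graph is $\Theta((D+n^{1/4}D^{3/4})/V)$.*

*Proof.* Use (2) and $w\le n\le D^3$. In the four cases, $\Lambda$ is at most $1+\log w$, $3$, $1+4/\epsilon$ and $1+3/\epsilon$, respectively. Theorems 3.1 and 3.2 then match. The protocol for the star graph is decoupled and can be run on every graph allowed by Assumption 2.3. Together with Remark 3.1, this proves the last statement. ∎

The next theorem shows that $\Lambda$ cannot be dropped from (4).

**Theorem 3.3.** *Let the follower graph be a disjoint union of $w\ge D\log D$ strongly connected groups of $M$ followers each, with $D^3/2\le n=wM\le D^3$. Every $(V,t_f)$-safe protocol satisfies*
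$$
Vt_f\ge c\,(wD^3\Lambda)^{1/4},
$$
*where $c>0$ is absolute. Thus (4) has the optimal order on these graphs.*

The idea is to find many starting points from which a group can enter its private airspace in only a few places. The pigeonhole argument that does this resembles the degree lower bound for dispersers [17].

*Proof.* Let the leader hover, and put
$$L=Vt_f,\qquad X=[D]^3,\qquad \kappa=L^4/(wD^3),\qquad \xi=w/D.$$
Suppose that $\kappa\le\varepsilon\Lambda$. We derive a contradiction for a sufficiently small absolute $\varepsilon$. The constants $C$ below do not depend on $\varepsilon$.

Theorem 3.1 gives $\kappa\ge19^{-4}$, so $\Lambda$ is large. Since $\Lambda\le1+3\log D$, both $D$ and $\xi\ge\log D$ are large too. From $L_0^3/n\ge\xi^{3/4}$ we get $\Lambda\le1+4\log D/\log\xi$, and hence $\Lambda\le5\log D/\log\xi$. It follows that
$$
\kappa\log\xi\le5\varepsilon\log D,\qquad \kappa\le\log D\le\xi\le D^{1/4},\qquad D\le L\le\xi^{1/2}D. \tag{5}
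$$

*Step 1: private cells.* Sample $[0,t_f]$ at $\lceil L\rceil+1$ equally spaced times, including both endpoints. A follower at position $p$ at the $j$th time occupies the *cell* $(j,\lfloor2p\rfloor)\in\mathbb Z^4$. At most $CL^4$ cells can be occupied, and no two followers share a cell. Successive cells of a follower are *adjacent*, meaning that they differ by at most 2 in every coordinate.

For a group and an $M$-element set $S\subseteq X$, start the members at the points of $S$ in a fixed order. Their $M$ disjoint cell paths depend only on $S$. Let $\mathcal F_z$ consist of the subsets of $X$ that contain some $S$ whose paths visit the cell $z$. Call $z$ *private* to the group if $\Pr(U_{1/2}\in\mathcal F_z)>1/2$.

No cell is private to two groups. Otherwise, some set $U$ would lie in the family of the first group while $X\setminus U$ lay in the family of the second. This gives disjoint starting sets whose paths share a cell. Placing all remaining followers in $-X$ then produces a collision.

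Fix a group with at most $CL^4/w$ private cells. Let $P$ consist of these cells and the at most $8M$ *terminal* cells in which (iii) allows its members to finish. Then
$$|P|\le CL^4/w=C\kappa D^3.$$
By Lemma 2.3, the family of each cell outside $P$ has at most two owners, which we call the owners of the cell. The initial cell $(0,2x)$ is not in $P$, because it is visited only when $x\in S$.

*Step 2: boxes.* A cell is adjacent to 625 cells, counting itself. Choose an integer $r\le C\kappa$ with $625|P|\le rD^3/8$. Tile $\mathbb Z^4$ by boxes of side $b=\lceil L\xi^{-3}\rceil$. By (5), $b\ge4$.

An *exit* is a cell of $P$ that is terminal or adjacent to a cell of another box. Averaging over translations of the tiling, we can arrange that the number of exits is at most
$$16|P|/b+8M\le C\xi^{9/2}M.$$
Call a box *heavy* if it contains more than $M/(64r)$ exits. There are at most $C\xi^{11/2}$ heavy boxes.

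Let $\mathcal R$ be the union of $P$ and the heavy boxes. Let $\partial$ be the set of cells outside $\mathcal R$ that are adjacent to a cell of $\mathcal R$. Let $\partial_1\subseteq\partial$ consist of those adjacent to a heavy box. Then
$$
|\partial_1|\le C\xi^{11/2}b^3\le C\xi^{-2}D^3,\qquad |\partial\setminus\partial_1|\le rD^3/8,\qquad |\partial|\le C\kappa D^3 .
$$

*Step 3: choice of starting points.* Discard every $x\in X$ that owns a cell of $\partial_1$ or whose initial cell lies in a heavy box. This removes at most $C\xi^{-2}D^3\le D^3/4$ points. Also discard every $x$ that owns more than $r$ cells of $\partial\setminus\partial_1$. This removes at most $D^3/4$ more.

For each remaining $x$, list the boxes that contain a cell adjacent to a cell of $\partial$ owned by $x$. Since $b\ge4$, each list has at most $16r$ boxes. Only $C\xi^{12}$ boxes can occur, so by (5) the number of possible lists is at most
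$$\xi^{208r}\le D^{C\varepsilon}\le D^{1/4}.$$
Hence there is a set $A\subseteq X$ with $|A|\ge D^{11/4}/2$ whose points all have the same list $\mathcal B$.

*Step 4: counting paths.* Take any $M$-element set $S\subseteq A$. Each of its paths starts outside $\mathcal R$ and ends in $\mathcal R$. Let $z\in\partial$ be the last cell of a path outside $\mathcal R$.

Suppose that $z$ has an owner in $A$. Then $z\notin\partial_1$, so the next cell lies in a box of $\mathcal B$ that is not heavy. The path stays in $\mathcal R$ from then on, so it stays in $P$ while it is in this box. It must leave the box or end there, and therefore visits an exit of the box. Since the paths are disjoint, this case accounts for at most $16r\cdot M/(64r)=M/4$ paths.

Thus at least $3M/4$ cells $z\in\partial$ have no owner in $A$ and satisfy $S\in\mathcal F_z$.

Now put $p=2M/|A|$. Then $p\le4MD^{-11/4}\le4D^{-3/4}$, which is at most $\theta=c_0/\log|X|$ for large $D$. Since $M\ge4$, Chebyshev's inequality shows that $U_p\cap A$ has at least $M$ points with probability at least $1/2$. Taking expectations and applying Lemma 2.3,
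$$
\frac{3M}{8}\le7|\partial|\,(p/\theta)^2\le CMD^{-1/2}(\log D)^3 .
$$
This is false for large $D$, which proves the lower bound.

Finally, $w\ge D\log D$ and $\Lambda\le1+3\log D$ imply that the first term in (4) is at most a constant times the second. ∎

## 4. Examples

Consider a dense team, $D^3/2\le n\le D^3$, with a fixed speed limit $V\le V_0$. The following orders come from Corollary 3.1 and Theorems 3.2 and 3.3.

| Follower graph or architecture | Width | Order of the optimal time |
|---|---|---|
| Connected undirected graph, or directed path | $1$ | $n^{1/3}$ |
| $\lceil D\log D\rceil$ equal strongly connected groups | $\lceil D\log D\rceil$ | $n^{1/3}(\log n)^{1/2}(\log\log n)^{-1/4}$ |
| Complete binary tree directed away from the leader | $\Theta(n)$ | $n^{1/2}$ |
| Any graph, with the decoupled architecture of [1] | any | $n^{1/2}$ |

The first and third rows show that replacing an undirected graph by a directed spanning tree can cost a factor of order $n^{1/6}$. The cost comes from pairs of followers with no path in either direction, since a directed path loses only a constant factor. By Theorem 3.1(b), the last two rows keep the same order for randomized protocols that succeed with probability above $5/6$.

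These are statements about scaling. The constants in the construction are large and have not been optimized.

## 5. Conclusion

For followers that start from hover in a known region and communicate over ideal links, the spanning-tree condition of [1] supports collision-free finite-time formation without proximity sensors. The decoupled architecture supports it as well. Under a relative speed limit, the width of the graph determines the formation time up to a factor $O((1+\log w)^{1/3})$.

The exact order is obtained for decoupled protocols, in the other cases of Corollary 3.1, and for the grouped teams of Theorem 3.3. Two questions remain open: the precise logarithmic factor on the other dense graphs of intermediate width, and the optimal time when only the thrust is limited.
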